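# How much voting blocs can cost: a three-halves law and the price of monotonicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When agents vote in blocs, majority can lose to another threshold, and every threshold can lose to a rule that is not monotone in the vote total. We determine how large these losses can be in the ViSE (Voting in Stochastic Environment) model. The $n$ agents have i.i.d. gains, symmetric about a mean $\mu$, with finite variance, unit mean absolute deviation, and a continuous density near $\mu$. Performance is the expected total gain in excess of the better of accepting and rejecting all proposals.

Let $|\mu|\le K/\sqrt n$, with $K$ fixed below an explicit critical value, and put $\lambda=n|\mu|^{3/2}$. In the worst partition into blocs, the performance of the optimal threshold has order $n^{1/3}$ when $\lambda$ is bounded, and is $n^{1/3}e^{-(\gamma+o(1))\lambda}$ when $\lambda\to\infty$. The constant $\gamma\approx0.219$ is explicit and does not depend on the gain distribution. The same law holds for optimal vote-count rules. Within one society, however, the two classes can be far apart. At $|\mu|=K/\sqrt n$, groups containing $O(n^{3/4})$ agents can reduce the performance of every threshold to $e^{-cn^{1/4}}$, while a nonmonotone rule retains order $\sqrt n$.

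At $\mu=0$, we compare majority, the best threshold, the best vote-count rule, and the full-information rule. The largest ratios between consecutive members of this chain have orders $(n/\log n)^{1/4}$, $n^{1/6}$, and $n^{1/6}$.

**Keywords:** ViSE model, Voting blocs, Optimal voting rules, Monotonicity, Two-tier voting, Large deviations

**JEL Classification:** D71; D72; D81

## 1 Introduction

A bloc of $g$ voters casts $g$ votes. If its members' gains are independent and centered, its common vote signals a total gain only of order $\sqrt g$. This square-root effect goes back to Penrose (1946). A count of votes therefore mixes signals of different quality, and a higher count need not indicate a better proposal.

Chebotarev and Afonkin (2024) exhibit the consequences in a society of two individualists and a trio. Majority, the best threshold, the best rule based on the vote total, and the best rule based on the proposal give expected total gains
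$$12/16,\qquad 13/16,\qquad 14/16,\qquad 15/16.$$
For a class of societies with one group, they characterize when the middle gap is positive. They do not bound the sizes of the gaps, and in their example all three are small.

We find the largest possible order of each gap in a neutral environment. We also show that a small departure from neutrality, in either direction, makes the middle gap much larger.

### 1.1 The ViSE model

A proposal offers agent $j$ the gain $X_j=\mu+X_j^0$, where $X_1^0,\dots,X_n^0$ are independent copies of $X^0$. The gains are implemented if the proposal is accepted. We make the following assumption throughout.

**Assumption.** The variable $X^0$ is symmetric about zero, has finite variance $\sigma^2$, and satisfies $\mathbb E|X^0|=1$. On some neighborhood of zero, its law has a continuous density $f$.

The condition $\mathbb E|X^0|=1$ only fixes the unit of capital, and it implies $\sigma\ge1$. The density $f$ may vanish. Thus Gaussian, uniform, and two-valued gains $\mu\pm1$ are all covered.

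A *society* is a partition of the agents into *blocs*. A *utilitarian* bloc votes according to the sign of its total gain. A *majoritarian* bloc votes according to the sign of $\sum_j\operatorname{sgn}X_j$, summed over its members. Each member casts $1$, $\frac12$, or $0$ votes when this sign is positive, zero, or negative. A bloc of size one is an *individualist*, and larger blocs are *groups*. The number, sizes, and types of the blocs are unrestricted.

Let $N$ be the vote total and $T=\sum_jX_j$ the total proposed gain. A *vote-count rule* accepts with probability $V(N)$. Its *performance* is
$$\mathbb E[TV(N)]-n\max\{\mu,0\}.$$
The subtracted baseline is the gain from accepting all proposals or rejecting all of them, whichever is better.

### 1.2 Four levels of performance

Write $P^{\rm maj}$ for the performance of majority, with ties broken by a fair coin. Write $P^{\rm thr}$, $P^{\rm vc}$, and $P^{\rm full}$ for the best performance of a threshold rule, a vote-count rule, and a rule that observes the proposal. The optimal rules may depend on the society and the environment. Then
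$$P^{\rm maj}\le P^{\rm thr}\le P^{\rm vc}\le P^{\rm full}\le\sigma\sqrt n. \tag{1}$$
Accepting all and rejecting all count as threshold rules. Every nondecreasing $V$ is a mixture of thresholds, so $P^{\rm thr}$ is also the optimum among monotone rules. We call $P^{\rm vc}/P^{\rm thr}$ the *price of monotonicity*.

We study $|\mu|=O(n^{-1/2})$. When $|\mu|\sqrt n\to\infty$, even $P^{\rm full}$ is $o(\sqrt n)$.

Two constants enter the results. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$H(u)=\frac{\phi(u)}{\Phi(-u)},\qquad \rho=2f(0),\qquad t^*=\sup\{t>0:H(\rho t)>t\}\in(0,\infty].$$
For $u>0$ we have $u/H(u)=\int_0^\infty e^{-z-z^2/(2u^2)}\,dz$. Hence $H(u)>u$, and $H(\rho t)/t$ is strictly decreasing. For Gaussian gains, $t^*\approx1.18\,\sigma$.

The second constant is universal. Put $I_0(x)=x\tanh x-\log\cosh x$ and
$$\beta=\sqrt{\frac\pi2}\,\max_{x>0}\frac{I_0(x)}{\sqrt x\,\tanh x},\qquad \gamma=\frac{2\beta}{3\sqrt3}\approx0.219. \tag{2}$$
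The ratio tends to zero at both ends of $(0,\infty)$, so it has a maximizer $x_*\approx1.5$. The proofs do not use these numerical values.

### 1.3 Contributions

Put $\lambda=n|\mu|^{3/2}$. Under the Assumption, we answer three questions for large $n$.

1. *What can an optimal threshold guarantee in every society?* Fix $K<t^*$ and let $|\mu|\le K/\sqrt n$. For every $\varepsilon>0$, each society has a threshold with performance at least $c\,n^{1/3}e^{-(\gamma+\varepsilon)\lambda}$ (Theorem 4). Neither the exponent $1/3$ nor the constant $\gamma$ can be improved, even by nonmonotone rules (Theorem 8). When $|\mu|\sqrt n$ has a finite limit above $t^*$, no positive guarantee exists (Remark 1).

2. *How much can monotonicity cost?* For fixed $t>0$ and $|\mu|=t/\sqrt n$, there are societies with $P^{\rm thr}\le e^{-cn^{1/4}}$ in which a vote-count rule does almost as well as if there were no groups. When $|\mu|\sqrt n\to0$ and $\lambda\to\infty$, the largest price of monotonicity is $n^{1/6}e^{(\gamma+o(1))\lambda}$ (Theorem 10).

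3. *How wide can the gaps in* (1) *be at $\mu=0$?* The largest consecutive ratios have orders $(n/\log n)^{1/4}$, $n^{1/6}$, and $n^{1/6}$ (Theorem 11). For individualists and $L$ majoritarian groups of odd sizes, the supremum of the price of monotonicity is exactly $2^L$ (Proposition 12).

### 1.4 Relation to other work on voting in groups

**Optimal rules in the ViSE model.** Chebotarev et al. (2018) and Malyshev (2021) study optimal thresholds for individualists. The baseline, the chain (1), its mirror symmetry, and the possibility of a nonmonotone optimum are taken from Chebotarev and Afonkin (2024).

Chebotarev and Ivanova (2026) give expected-gain formulas for one or two utilitarian groups. For one group in a neutral environment, they prove that its members' preferred size under majority has order $n^{1/2}$. For Gaussian gains, they also show that the number of thresholds favoring members over individualists at every group size has order $n^{2/3}$. These laws concern the gains of particular agents. Ours concern society's gain, in the worst case over all partitions.

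**Two-tier voting.** Felsenthal and Machover (1999) and Barberà and Jackson (2006) optimize the weights of blocs. Here the weights must equal the sizes. Beisbart and Bovens (2013) compare partitions into equally populous units. Kikuchi (2022) evaluates suboptimal weights when relative sizes are bounded and have a limiting distribution. Our extremal societies use many scales of size at once.

Gelman et al. (2002) and Gelman (2003) show that coalitions raise their members' power while lowering average power. The one-group example in Theorem 11 is an instance of this effect. The new point there is that no partition is worse by more than a constant factor.

**The cost of restrictions on rules.** Azrieli (2018) measures the cost of anonymity by a similar welfare ratio, for agents with different stakes. Kattwinkel and Winter (2024) obtain nonmonotone optimal mechanisms from incentive constraints. Our agents have identically distributed gains and fixed strategies.

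Our analytic tools, Cramér's exponential tilting and the Fourier proof of the local limit theorem, are classical (see Petrov 1975).

### 1.5 Basic notation

Reversing all gains replaces $(T,N)$ by $(-T,n-N)$. The performance of $V(y)$ at $\mu$ therefore equals that of $1-V(n-y)$ at $-\mu$. This is the mirror relation of Chebotarev and Afonkin (2024), and all four performances in (1) are even in $\mu$. In proofs we take $\mu=-\nu\le0$, so that the baseline is zero.

| Notation | Meaning |
|---|---|
| $g_i$, $\ \xi_i\in\{-1,0,1\}$ | Size of bloc $i$ and the sign determining its vote |
| $U_i$ | Sum of $X_j^0$ over bloc $i$ |
| $T^0=\sum_iU_i=T+n\nu$ | Centered total gain |
| $Y=\sum_ig_i\xi_i=2N-n$ | Vote margin |
| $m$, $\ J$, $\ S=2J-m$ | Number, vote total, and margin of the individualists |
| $\kappa(g)\in[1,\sqrt g]$ | Mean absolute value of a sum of $g$ independent fair signs |
| $Z$ | Standard normal variable |

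We write $\mathbb E[F;B]=\mathbb E[F\mathbf 1_B]$ and $z_+=\max\{z,0\}$. Positive constants $c,C$ may change from line to line. They, and the meaning of "large $n$", may depend on the law of $X^0$ and on parameters declared fixed. They never depend on $\mu$ or on the society. The symbol $\asymp$ denotes equality up to such constants.

Section 2 gives an example, and Section 3 studies a single bloc. Section 4 proves the lower bound, and Section 5 constructs matching societies. Section 6 treats the price of monotonicity, and Section 7 the neutral environment. The Appendix proves a local limit estimate.

## 2 A motivating example: each group halves the gain

Let $\mu=0$ and fix $L$. Take an odd $h\sim n^{3/4}$ and form majoritarian groups of sizes $3h,9h,\dots,3^Lh$. All other agents are individualists. Given all votes, the expected total gain is
$$S+\sum_{i=1}^L\kappa(g_i)\xi_i. \tag{3}$$
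Hoeffding's inequality gives $\mathbb E[|S|;|S|\ge h]=o(1)$.

Consider the rule that accepts when $N-m/2\in(0,h/2)+h\mathbb Z$. Since $N\equiv J\pmod h$, it ignores the groups. If $|S|<h$, it accepts exactly when $S>0$. Its performance is therefore $\mathbb ES_+-o(1)\sim\sqrt{n/(2\pi)}$.

Now consider a threshold rule, which accepts when $Y\ge y$. The groups gain at most $\sum_i\kappa(g_i)=O(n^{3/8})$. The individualists gain
$$2^{-L}\sum_w\mathbb E[S;\,S\ge y-w],$$
where $w$ runs over the $2^L$ values of the groups' margin. These values are at least $2h$ apart, so at most one has $|y-w|<h$. Its term is at most $\mathbb ES_+$, and the other terms are $o(1)$ because $\mathbb ES=0$. Hence
$$\liminf_{n\to\infty}P^{\rm vc}/P^{\rm thr}\ge2^L. \tag{4}$$

The groups have little at stake, but they move the total so far that the individualists are rarely decisive.

A heuristic version of this argument suggests the general law. Take $k$ groups of size $g$. A high total then signals a centered gain of order $k\sqrt g$ for the groups and $n/g$ for the individualists. Both fall short of the deficit $n|\mu|$ for suitable $g\asymp1/|\mu|$ and $k\asymp n|\mu|^{3/2}$. Only totals of probability $e^{-ck}$ are then worth accepting. Sections 4 and 5 prove this and identify the constant.

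## 3 What the vote of a bloc reveals

For a single bloc, drop the index and put
$$p^\pm=\Pr(\xi=\pm1),\qquad a^\pm=\pm\mathbb E[U;\xi=\pm1].$$

**Lemma 1.** *In* (a) *and* (b)*, the type of the bloc is fixed and $\nu\to0$.*

(a) *If $g$ is fixed, then $a^+$ and $a^-$ have a common limit, which is at least $\frac12$. It equals $\frac12$ for an individualist.*

(b) *If $g\to\infty$ and $\nu\sqrt g\to t<\infty$, then $p^\pm\to\Phi(\mp u)$ and $a^\pm/\sqrt g\to w\phi(u)$. Here $(w,u)=(1,\rho t)$ for a majoritarian bloc and $(w,u)=(\sigma,t/\sigma)$ for a utilitarian one.*

(c) *Fix $K$. For large $n$ and $\nu\le K/\sqrt n$, every bloc of size $g\le n$ satisfies $c\sqrt g\le a^\pm\le\sigma\sqrt g$ and $p^\pm\ge c$.*

*Proof.* (a) By dominated convergence, the limit is $\frac12\mathbb E|U|$ for a utilitarian bloc. It is $\frac12\kappa(g)$ for a majoritarian bloc, since $X^0$ has no atom at zero and $\mathbb E(X^0\mid\operatorname{sgn}X^0)=\operatorname{sgn}X^0$. Both limits are at least $\frac12$ by Jensen's inequality.

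(b) The variable $\operatorname{sgn}(X^0-\nu)$ is bounded and has mean $-(\rho+o(1))\nu$. Its variance and its covariance with $X^0$ tend to $1$. By the Lindeberg theorem,
$$g^{-1/2}\Bigl(U,\ \sum_j\operatorname{sgn}X_j\Bigr)\Rightarrow(Z',\,Z-\rho t),$$
where $(Z',Z)$ is centered Gaussian with covariance $1$. The variables $U/\sqrt g$ are uniformly integrable, and $\mathbb E[Z';Z>u]=\phi(u)$. This proves the majoritarian case. The utilitarian case follows in the same way from $U/\sqrt g\Rightarrow\sigma Z$.

(c) A sequence along which $\liminf a^\pm/\sqrt g\le0$ would have a subsequence contradicting (a) or (b). The other bounds follow from $(a^\pm)^2\le\sigma^2gp^\pm$. ∎

Put $\Lambda(\theta)=\log\mathbb Ee^{\theta Y}$. Let $\Pr_\theta$ and $\mathbb E_\theta$ refer to the *tilted* law, with density $e^{\theta Y-\Lambda(\theta)}$. The blocs remain independent under this law. Define
$$D(\theta)=\mathbb E_\theta T^0=\sum_id_i(\theta g_i),\qquad \mathcal I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)=\sum_iI_i(\theta g_i).$$
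For a single bloc, with $z=e^{-x}$ and $p^0=\Pr(\xi=0)$, the summands are
$$d(x)=\frac{\mathbb E[Ue^{x\xi}]}{\mathbb Ee^{x\xi}}=\frac{(1-z)(a^++a^-z)}{p^++p^0z+p^-z^2},\qquad I(x)=x\frac{\mathbb E[\xi e^{x\xi}]}{\mathbb Ee^{x\xi}}-\log\mathbb Ee^{x\xi}. \tag{5}$$
Thus $D$ measures the good news carried by a high total, and $\mathcal I$ measures its rarity. For a fair sign, $I=I_0$.

The derivative $I'(x)$ is $x$ times the tilted variance of $\xi$, so $0\le I(x)\le x^2/2$. For $x\ge0$ we also have $I(x)\le\log(1/p^+)$. Under the conditions of Lemma 1(c), the denominator $p^++p^0z+p^-z^2$ lies in $[c,1]$. Therefore, for $x\ge0$,
$$d(x)\ge c\sqrt g\min\{1,x\},\qquad |d'(x)|\le C\sqrt g\,e^{-x},\qquad I(x)\le C\min\{1,x^2\}. \tag{6}$$
Now $xe^{-x}\le\min\{1,x\}$ and $\min\{1,x^2\}\le\sqrt x\min\{1,x\}$. Summing over blocs gives, for $\theta>0$,
$$\theta|D'(\theta)|\le C_0D(\theta),\qquad \mathcal I(\theta)\le C_0\sqrt\theta\,D(\theta), \tag{7}$$
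where $C_0$ depends only on $K$ and the law of $X^0$.

## 4 What a threshold can achieve in every society

In this section $K\in(0,t^*)$ is fixed, $n$ is large, and $\nu\le K/\sqrt n$.

### 4.1 From a tilt to a threshold

**Lemma 2.** *Let $\theta,\tau>0$ and $0<\eta<1$, and put $\theta'=(1-\eta)\theta$. If $D(\theta')\ge n\nu$, then*
$$P^{\rm thr}\ge e^{-\mathcal I(\theta)-\tau/\eta}\bigl[e^\tau(D(\theta')-n\nu)-D(\theta)\bigr].$$

*Proof.* Every nondecreasing $F$ satisfies $\mathbb E[T^0F(Y)]\ge0$. Indeed, given that the blocs other than $i$ have margin $y$, the mean of $U_iF(Y)$ is
$$a_i^+[F(y+g_i)-F(y)]+a_i^-[F(y)-F(y-g_i)]\ge0.$$

Put $y_0=\Lambda'(\theta)+\tau/(\eta\theta)$. Use the monotone rule that accepts margin $y$ with probability $G(y)=\min\{1,e^{\theta'(y-y_0)}\}$. The function
$$F(y)=G(y)-e^{\theta'(y-y_0)}+e^{\theta(y-y_0)}$$
is nondecreasing, and $G(y)\le e^{\theta'(y-y_0)}$. Hence
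$$P^{\rm thr}\ge\mathbb E[(T^0-n\nu)G(Y)]\ge e^{\Lambda(\theta')-\theta'y_0}(D(\theta')-n\nu)-e^{\Lambda(\theta)-\theta y_0}D(\theta).$$
The second exponent equals $-\mathcal I(\theta)-\tau/\eta$. By convexity of $\Lambda$, the first exceeds it by at least $\eta\theta(y_0-\Lambda'(\theta))=\tau$. ∎

### 4.2 An inequality for blocs of all sizes

Since $K<t^*$, we can fix $q>1$ such that $wH(u)\ge qt$ for all $t\in[0,K]$ and both pairs $(w,u)$ of Lemma 1(b). Put $\bar\nu=\nu+n^{-2/3}$.

The next lemma says that a bloc contributes to $D$ nearly as much as its members would separately, plus an amount proportional to the rarity it creates.

**Lemma 3.** *Fix $\varepsilon,c_0\in(0,1)$. For large $n$ and $c_0\bar\nu\le\theta\le q\bar\nu$, every bloc of size $g\le n$ satisfies*
$$d(\theta g)\ge(1-\varepsilon)\Bigl[\theta g+\frac{I(\theta g)}{\beta\sqrt\theta}\Bigr].$$

*Proof.* Suppose that this fails along a sequence with $n\to\infty$. Then $\theta\to0$. Put $x=\theta g$, so that the bracket equals $x+\sqrt g\,I(x)/(\beta\sqrt x)$. Pass to a subsequence on which the type is fixed, $\nu\sqrt g\to t\le K$, and one of the following cases holds.

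*The size $g$ is constant.* Then $x\to0$. By (5) and Lemma 1(a), $d(x)/x\to\lim(a^++a^-)\ge1$. By (6), the bracket is $(1+o(1))x$.

*We have $g\to\infty$ and $x\to0$.* By (6), $d(x)\ge c\sqrt g\,x$, whereas the bracket is $o(\sqrt g\,x)$.

*We have $x\to x_0\in(0,\infty)$.* Then $g\to\infty$, and $t=0$ because $\nu\sqrt g\le x/(c_0\sqrt g)$. By Lemma 1(b),
$$d(x)/\sqrt g\to w\sqrt{2/\pi}\,\tanh x_0.$$
The bracket divided by $\sqrt g$ tends to $I_0(x_0)/(\beta\sqrt{x_0})$. This is no larger, by (2) and $w\ge1$.

*We have $x\to\infty$.* Then $g\to\infty$ and $d(x)/\sqrt g\to wH(u)>0$. The bracket divided by $\sqrt g$ is
$$\theta\sqrt g+o(1)\le qt+o(1)\le wH(u)+o(1).$$

In every case the ratio of $d(x)$ to the bracket has lower limit at least $1$, a contradiction. ∎

### 4.3 The guarantee

**Theorem 4 (Threshold guarantee).** *Fix $K\in(0,t^*)$ and $\varepsilon>0$. For large $n$ and $|\mu|\le K/\sqrt n$, every society satisfies*
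$$P^{\rm thr}\ge c\,n^{1/3}e^{-(\gamma+\varepsilon)\lambda}.$$

*Proof.* It suffices to obtain the exponent $\gamma+O(\varepsilon)$ for small $\varepsilon$. Assume $(1-\varepsilon)q\ge1+2\varepsilon$, and fix $c_0\in(0,1)$ with $3C_0\sqrt{c_0}\le\gamma$. Summing Lemma 3 over blocs gives
$$D(\theta)\ge(1-\varepsilon)\Bigl[n\theta+\frac{\mathcal I(\theta)}{\beta\sqrt\theta}\Bigr],\qquad c_0\bar\nu\le\theta\le q\bar\nu. \tag{8}$$
In particular, $D(q\bar\nu)\ge(1+2\varepsilon)n\bar\nu$. Since $D(0)=0$, we can choose $\theta\in(0,q\bar\nu]$ with $D(\theta)=(1+2\varepsilon)n\bar\nu$.

Put $\nu_1=(1+2\varepsilon)\bar\nu/(1-\varepsilon)$. If $\theta\ge c_0\bar\nu$, then (8) gives
$$\mathcal I(\theta)\le\beta n\sqrt\theta\,(\nu_1-\theta)\le\gamma n\nu_1^{3/2},$$
because the middle expression is largest at $\theta=\nu_1/3$. If $\theta<c_0\bar\nu$, the same final bound follows from (7) and the choice of $c_0$.

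The first inequality in (7) gives $D((1-\eta)\theta)\ge(1-\eta)^{C_0}D(\theta)$. For a small fixed $\eta$, this is at least $(1+\varepsilon)n\bar\nu$. Lemma 2 with $e^\tau=(2+2\varepsilon)/\varepsilon$ now yields
$$P^{\rm thr}\ge e^{-\tau/\eta}\,n\bar\nu\,\exp(-\gamma n\nu_1^{3/2}).$$
Finally, $n\bar\nu\ge n^{1/3}$ and $n\bar\nu^{3/2}=(\lambda^{2/3}+1)^{3/2}\le(1+\varepsilon)\lambda+C$. ∎

**Remark 1.** The constant $t^*$ cannot be increased. Suppose $\nu\sqrt n\to t\in(t^*,\infty)$, and let all agents form one majoritarian group. By Lemma 1(b),
$$\mathbb E(T\mid\xi=1)/\sqrt n\to H(\rho t)-t<0.$$
The conditional mean of $T$ increases with the number of positive gains, so the other totals are no better. Thus $P^{\rm thr}=P^{\rm vc}=0$ for large $n$. This group supports exactly the proposals that a strict majority of individualists would support. Hence $-t^*/\sqrt n$ is also the asymptotic edge of the *pit of losses*, the region where majority has negative expected gain.

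## 5 Societies in which no vote-count rule does better

### 5.1 Ladder societies

Groups of equal size leave gaps between their possible totals, and a rule can exploit these gaps as in Section 2. We fill them with smaller groups.

Take a positive integer $k$ and odd positive integers $h,s$, and put $g=hs$. Let $s_0=s$, and let $s_j$ be the least odd integer not below $s_{j-1}/3$. Stop at the first $s_j=1$. Then $3^{-j}s\le s_j\le(3/5)^js$.

A *ladder society with step $h$* consists of:

- $k$ *main* majoritarian groups of size $g$;
- for each $j\ge1$, a *rung* of $j\lceil\sqrt k\rceil$ majoritarian groups of size $hs_j$;
- $m$ individualists.

When $h=1$, we still count the singletons of the last rung as groups. For each fixed $\alpha>0$, the rungs contribute $O(\sqrt k\,g^\alpha)$ to $\sum_ig_i^\alpha$. For large $k$, this is negligible beside the main groups.

For small $\nu$, gains are nonzero almost surely. All sizes are odd, so there are no neutral votes. Write $g_i=hr_i$, and let $b_i$ indicate support by group $i$. Then
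$$N=J+hQ,\qquad Q=\sum_ir_ib_i.$$

**Lemma 5.** *Suppose the $b_i$ are independent, with success probabilities in a fixed compact subinterval of $(0,1)$. Put $v^2=\operatorname{Var}Q$. Then $v\asymp s\sqrt k$. As $k\to\infty$, uniformly in $s$, in these probabilities, and in $\ell\in\mathbb Z$,*
$$v\Pr(Q=\ell)=\phi\Bigl(\frac{\ell-\mathbb EQ}v\Bigr)+o(1),\qquad |\Pr(Q'=\ell+1)-\Pr(Q'=\ell)|\le\frac C{v^2}.$$
*Here $Q'$ is either $Q$ or $Q$ with one summand removed.*

The proof is in the Appendix.

### 5.2 Conditional gains in a ladder society

Call $V$ an *$h$-step rule* if it is constant on the cells of some partition of $\mathbb Z$ into intervals of $h$ consecutive integers. Every deterministic threshold rule is an $h$-step rule. In a ladder society, every vote-count rule is a $1$-step rule.

**Lemma 6.** *For every $\eta\in(0,1)$ there is $k_0$ with the following property. Suppose a ladder society satisfies*
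$$\min\{k,\ s,\ kg^2/n\}\ge k_0,\qquad \nu\sqrt g\le1/k_0,\qquad m\ge n/2.$$
*Put*
$$R=k\sqrt{\frac{2g}\pi}\,\tanh x_*+\frac{nx_*}g\Bigl(1+\frac{2h}{\sqrt n}\Bigr).$$
*Then every $h$-step rule has performance at most*
$$\bigl((1+\eta)R-n\nu\bigr)_++R\,e^{-(1-\eta)kI_0(x_*)}.$$

*Proof.* All $o(1)$ terms refer to $k_0\to\infty$ and are uniform. Let $|\theta|\le x_*/g$. By Lemma 1(c), applied with $g$ in place of $n$, the groups' support probabilities under $\Pr_\theta$ are bounded away from $0$ and $1$. So Lemma 5 applies under $\Pr_\theta$. Let $v$ be the corresponding standard deviation of $Q$.

For an integer $y$, put
$$B_y=\{y\le N<y+h\}=\{Q=\lceil(y-J)/h\rceil\},\qquad \omega_\theta(y)=\frac{\phi(0)}v\,\mathbb Ee^{2\theta(N-y)}.$$
For any integrable $F$,
$$\mathbb E[F;B_y]=\mathbb Ee^{2\theta(N-y)}\cdot\mathbb E_\theta[Fe^{-2\theta(N-y)};B_y]. \tag{9}$$
On $B_y$, the factor $e^{-2\theta(N-y)}$ is a function of $J$ alone and equals $1+O(1/s)$. We first show that, for all $y$ and all $|\theta|\le x_*/g$,
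$$\mathbb E[T^0;B_y]\le(1+o(1))R\,\omega_\theta(y). \tag{10}$$

*The groups.* With $Q'=Q-r_ib_i$, independence gives
$$\mathbb E_\theta[U_i;Q=\ell]=d_i(\theta g_i)\Pr\nolimits_\theta(Q=\ell)+\operatorname{Cov}_\theta(U_i,b_i)\bigl[\Pr\nolimits_\theta(Q'=\ell-r_i)-\Pr\nolimits_\theta(Q'=\ell)\bigr].$$
The tilt of a single group has bounded density, so $d_i(\theta g_i)$ and the covariance are $O(\sqrt{g_i})$. By Lemma 5, the covariance terms sum to $O(k\sqrt g\,s/v^2)=O(\sqrt{kg}/v)$. The first terms, summed over the rungs, are also $O(\sqrt{kg}/v)$.

For a main group, (5) and Lemma 1(b) give $d(\theta g)=\sqrt{2g/\pi}\,(\tanh(\theta g)+o(1))$. Thus, for every $\ell$, the sum over all groups is at most
$$(1+o(1))\,k\sqrt{2g/\pi}\,\tanh x_*\cdot\phi(0)/v.$$
Conditioning on $J$ in (9) gives the part of (10) corresponding to the first term of $R$.

*The individualists.* Let $N'$ and $J'$ omit one individualist. An individualist has $a^+=a^-=\frac12+o(1)$. The individualists' contribution to $\mathbb E[T^0;B_y]$ is therefore
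$$\begin{aligned}&ma^+\bigl[\Pr(N'=y-1)-\Pr(N'=y+h-1)\bigr]\\&\quad=(1+o(1))\,\frac m2\,\mathbb Ee^{2\theta(N-y)}\bigl[\Pr\nolimits_\theta(N'=y-1)-e^{-2\theta h}\Pr\nolimits_\theta(N'=y+h-1)\bigr].\end{aligned}$$
Condition on $J'$ in the last bracket. The result is zero unless $J'\equiv y-1\pmod h$. In that case it has the form
$$\Pr\nolimits_\theta(Q=\ell)-e^{-2\theta h}\Pr\nolimits_\theta(Q=\ell+1)\le\frac C{v^2}+\frac{2x_*}s\cdot\frac{\phi(0)+o(1)}v=(1+o(1))\frac{2x_*}s\cdot\frac{\phi(0)}v.$$

For a unimodal law on $\mathbb Z$, the probabilities of two residue classes differ by at most the largest point probability. Since $J'$ is binomial with success probability $\frac12+o(1)$ and $m\ge n/2$, each residue class has probability at most $1/h+2/\sqrt n$. Multiplying these bounds gives the second term of $R$ and proves (10).

*Central cells.* Put $y_\pm=\mathbb E_{\pm x_*/g}N$. For $y\in[y_-,y_+]$, choose $\theta$ with $\mathbb E_\theta N=y$. Then
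$$\lceil(y-J)/h\rceil-\mathbb E_\theta Q=(\mathbb E_\theta J-J)/h+O(1).$$
This is $o(v)$ in $\Pr_\theta$-probability, because $hv\asymp g\sqrt k$ and $n=o(kg^2)$. Lemma 5 and (9) give $\Pr(B_y)=(1+o(1))\omega_\theta(y)$. By (10),
$$\mathbb E[T;B_y]\le\bigl((1+o(1))R-n\nu\bigr)\Pr(B_y).$$
The central cells of the rule thus contribute at most $((1+\eta)R-n\nu)_+$.

*Outer cells.* For $y>y_+$, take $\theta=x_*/g$. Then
$$\omega_\theta(y)=\frac{\phi(0)}v\,e^{-\mathcal I(\theta)}e^{-2\theta(y-y_+)}.$$
The sum over $y>y_+$ in one residue class modulo $h$ is $O(s/v)e^{-\mathcal I(\theta)}=o(1)e^{-\mathcal I(\theta)}$. The main groups alone give $\mathcal I(\theta)\ge(1-o(1))kI_0(x_*)$. For $y<y_-$, use $\theta=-x_*/g$ in the same way. Since $T\le T^0$, inequality (10) bounds the contribution of all outer cells by $Re^{-(1-\eta)kI_0(x_*)}$. ∎

### 5.3 Choosing the groups

**Proposition 7.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. Fix $K>0$ and $\Gamma>1$. Let $n$ be large, let $\nu\le K/\sqrt n$, and let $h$ be an odd positive integer with*
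$$1+2h/\sqrt n\le\Gamma,\qquad h\nu\le\delta\Gamma.$$
*Then there is a ladder society with step $h$ and $n-m\le Cn^{3/4}$ in which every $h$-step rule has performance at most*
$$C\,n^{1/3}\exp\bigl(-(\gamma-\varepsilon)\lambda/\sqrt\Gamma\bigr).$$

*Proof.* Take $\eta$ small in terms of $\varepsilon$, and take $k_0$ from Lemma 6. Put $\hat\nu=\max\{\nu,Mn^{-2/3}\}$, where $M$ is a large constant. For large $n$ we still have $\hat\nu\le K/\sqrt n$ and $h\hat\nu\le\delta\Gamma$. Let $g$ be the least odd multiple of $h$ not below $3\Gamma x_*/\hat\nu$, and put
$$k=\Bigl\lfloor\frac{(2/3-\eta)\,n\hat\nu}{\sqrt{2g/\pi}\,\tanh x_*}\Bigr\rfloor.$$

If $\delta$ is small in terms of $\eta$, then $s\ge3x_*/\delta\ge k_0$ and $g\le(1+\eta)3\Gamma x_*/\hat\nu$. We have $g^2/n\ge9x_*^2/K^2$ and $k\ge cM^{3/2}-1$, with $c$ independent of $M$. So a large $M$ ensures $\min\{k,kg^2/n\}\ge k_0$. Also $\nu\sqrt g\to0$, and the groups contain $O(kg)=O(n\sqrt{\hat\nu})=O(n^{3/4})$ agents. Lemma 6 therefore applies, and $R\le(1-\eta)n\hat\nu$.

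If $\hat\nu>\nu$, the bound of Lemma 6 is $O(n^{1/3})$. This suffices because $\lambda\le M^{3/2}$.

If $\hat\nu=\nu$, the first term of that bound vanishes. By (2),
$$kI_0(x_*)\ge\Bigl(\frac23-\eta\Bigr)\beta n\nu\sqrt{\frac{x_*}g}-I_0(x_*)\ge(1-O(\eta))\frac{\gamma\lambda}{\sqrt\Gamma}-I_0(x_*).$$
Finally, $R\le n\nu=n^{1/3}\lambda^{2/3}$. The factor $\lambda^{2/3}$ is absorbed by an arbitrarily small loss in the exponent. ∎

**Theorem 8 (Three-halves law).** *Fix $K\in(0,t^*)$ and $\varepsilon>0$. For large $n$ and $|\mu|\le K/\sqrt n$,*
$$c\,n^{1/3}e^{-(\gamma+\varepsilon)n|\mu|^{3/2}}\le\min P^{\rm thr}\le\min P^{\rm vc}\le C\,n^{1/3}e^{-(\gamma-\varepsilon)n|\mu|^{3/2}},$$
*where the minima are over all societies of $n$ agents.*

*Proof.* The lower bound is Theorem 4. For the upper bound, apply Proposition 7 with $\varepsilon/2$, with $h=1$, and with $\Gamma$ close to $1$. ∎

**Remark 2.** For large $\lambda$, the construction uses order $\lambda$ main groups of size about $3x_*/|\mu|$. The fraction of agents who belong to groups has order $\sqrt{|\mu|}$ and tends to zero.

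## 6 The price of monotonicity

The two minima in Theorem 8 obey the same law. To separate the two classes of rules within one society, we stop the ladder at a step $h$ of order $\sqrt n$. The residue of the total modulo $h$ then carries information about the individualists.

For $0<A<\infty$, put
$$\psi_A(t)=\mathbb E\bigl[Z-t;\ Z-t\in(0,A)+2A\mathbb Z\bigr],\qquad \psi(t)=\mathbb E(Z-t)_+.$$
Let $P^{\rm ind}$ be the value of $P^{\rm vc}$ in a society of $n$ individualists.

**Lemma 9.** *Suppose $\nu\sqrt n\to t<\infty$. Then $P^{\rm ind}/\sqrt n\to\psi(t)$. For ladder societies with $m/n\to1$ and $h/\sqrt n\to A\in(0,\infty)$,*
$$\liminf P^{\rm vc}/\sqrt n\ge\psi_A(t).$$

*Proof.* Put $Z_n=2(J-\mathbb EJ)/\sqrt n$. These variables converge in law to $Z$ and are uniformly integrable. With $a^+$ and $p^\pm$ referring to an individualist,
$$\mathbb E(T\mid J)=\frac{a^+}{p^+p^-}(J-\mathbb EJ)-n\nu=\sqrt n\,\bigl[(1+o(1))Z_n-\nu\sqrt n\bigr].$$
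For $m=n$, taking the expected positive part proves the first assertion.

In a ladder society, accept when
$$N-\mathbb EJ-n\nu/2\in(0,h/2)+h\mathbb Z.$$
Since $N\equiv J\pmod h$, this is the event $Z_n-\nu\sqrt n\in(0,h/\sqrt n)+(2h/\sqrt n)\mathbb Z$. The performance of this rule, divided by $\sqrt n$, tends to $\psi_A(t)$. ∎

**Theorem 10 (Price of monotonicity).** *Fix $\varepsilon\in(0,1)$.*

(a) *Fix any $K>0$. For large $n$ and each $|\mu|\le K/\sqrt n$, some society with at most $Cn^{3/4}$ agents in groups satisfies*
$$P^{\rm thr}\le C\,n^{1/3}e^{-c\lambda},\qquad P^{\rm vc}\ge(1-\varepsilon)P^{\rm ind}\ge c\sqrt n.$$

(b) *There is $K_\varepsilon>0$ such that, for large $n$ and $|\mu|\le K_\varepsilon/\sqrt n$,*
$$c\,n^{1/6}e^{(\gamma-\varepsilon)\lambda}\le\max\frac{P^{\rm vc}}{P^{\rm thr}}\le C\,n^{1/6}e^{(\gamma+\varepsilon)\lambda},$$
*where the maximum is over all societies of $n$ agents.*

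*Proof.* In both parts we use Proposition 7 with an odd $h\sim A\sqrt n$. The functions $\psi_A$ and $\psi$ are continuous. By passing to subsequences, we see that Lemma 9 holds uniformly for $\nu\sqrt n$ in a bounded interval.

(a) We have $|\psi_A(t)-\psi(t)|\le\mathbb E[|Z-t|;|Z-t|\ge A]$, and $\psi$ is positive. So we can fix $A$ with $\psi_A\ge(1-\varepsilon/2)\psi$ on $[0,K]$. Take $\delta$ from Proposition 7 with $\gamma/2$ in place of $\varepsilon$, and fix $\Gamma>\max\{1+2A,AK/\delta\}$. The proposition bounds $P^{\rm thr}$, and Lemma 9 bounds $P^{\rm vc}$.

(b) For $K_\varepsilon<t^*$, the upper bound follows from Theorem 4 and (1).

For the lower bound, take $\delta$ from Proposition 7 with $\varepsilon/2$. Put $\Gamma=1+3A$, with $A$ so small that $(\gamma-\varepsilon/2)/\sqrt\Gamma\ge\gamma-\varepsilon$. Poisson summation gives
$$\psi_A(0)=\sum_{j\in\mathbb Z}(-1)^j\phi(jA)=\frac1A\sum_{j\in\mathbb Z}\exp\Bigl(-\frac{\pi^2(2j+1)^2}{2A^2}\Bigr)>0.$$
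Choose $K_\varepsilon<\min\{t^*,\delta/A\}$ so that $\psi_A$ is positive on $[0,K_\varepsilon]$. The resulting society has $P^{\rm vc}\ge c\sqrt n$ and $P^{\rm thr}\le Cn^{1/3}e^{-(\gamma-\varepsilon)\lambda}$. ∎

At $|\mu|=t/\sqrt n$ we have $\lambda=t^{3/2}n^{1/4}$. In the society of part (a), no monotone rule then improves on the baseline by more than $e^{-cn^{1/4}}$. Yet the same vote total contains almost all the useful information that $n$ individualists would supply. For $0<t<t^*$, Theorem 4 shows that the power $n^{1/4}$ cannot be increased.

## 7 The neutral environment

### 7.1 The three gaps

**Theorem 11.** *Let $\mu=0$. As $n\to\infty$, with extrema taken over all societies,*
$$\min P^{\rm maj}\asymp(n\log n)^{1/4},\qquad \min P^{\rm thr}\asymp\min P^{\rm vc}\asymp n^{1/3},$$
$$\max\frac{P^{\rm thr}}{P^{\rm maj}}\asymp\Bigl(\frac n{\log n}\Bigr)^{1/4},\qquad \max\frac{P^{\rm vc}}{P^{\rm thr}}\asymp\max\frac{P^{\rm full}}{P^{\rm vc}}\asymp n^{1/6}.$$

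*Proof.* In every society, $P^{\rm full}=\mathbb ET_+\asymp\sqrt n$. Theorems 8 and 10 therefore give all assertions that do not involve majority. By (1), it remains to prove $P^{\rm maj}\ge c(n\log n)^{1/4}$ and to attain this order in a society with $P^{\rm thr}\ge c\sqrt n$.

*The lower bound.* By symmetry and Lemma 1(c), $\mathbb E(U_i\mid\xi_i)=\kappa_i\xi_i$ with $\kappa_i\ge c\sqrt{g_i}$. Hence
$$2P^{\rm maj}=\sum_i\kappa_i\,\mathbb E[\xi_i\operatorname{sgn}Y],$$
and every term is nonnegative. For a set $\mathcal B$ of blocs, put $Y_{\mathcal B}=\sum_{i\in\mathcal B}g_i\xi_i$ and $\Sigma_{\mathcal B}^2=\sum_{i\in\mathcal B}g_i^2$. If all blocs in $\mathcal B$ have size at most $G$, then
$$P^{\rm maj}\ge\frac c{\sqrt G}\,\mathbb E[Y_{\mathcal B}\operatorname{sgn}Y]\ge\frac c{\sqrt G}\,\mathbb E\bigl[|Y_{\mathcal B}|;\ |Y_{\mathcal B}|>|Y-Y_{\mathcal B}|\bigr]. \tag{11}$$
The second inequality follows by averaging over the sign of $Y_{\mathcal B}$.

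We have $\mathbb EY_{\mathcal B}^2\ge c\Sigma_{\mathcal B}^2$ and $\mathbb EY_{\mathcal B}^4\le3\Sigma_{\mathcal B}^4$. By symmetry and the Paley–Zygmund inequality, there is $c_1\in(0,1)$ such that
$$\Pr(Y_{\mathcal B}\ge c_1\Sigma_{\mathcal B})\ge c_1\quad\text{for every }\mathcal B. \tag{12}$$
Put $\Sigma^2=\sum_ig_i^2$ and $r=\lfloor\log n/(8\log(1/c_1))\rfloor$.

If $\Sigma\ge c_1\sqrt{nr}/8$, apply (11) and (12) to all blocs, with $G=\Sigma$. This gives $P^{\rm maj}\ge c\sqrt\Sigma\ge c(n\log n)^{1/4}$.

Otherwise, let $\mathcal B$ consist of the blocs of size at most $r$. The remaining blocs contain at most $\Sigma^2/r\le n/64$ agents. For large $n$, we can therefore split $\mathcal B$ greedily into $r$ sets with at least $n/(4r)$ agents each. Applying (12) to each set gives
$$\Pr\bigl(Y_{\mathcal B}\ge c_1\sqrt{nr}/2\bigr)\ge c_1^r\ge n^{-1/8}.$$
Independently, $|Y-Y_{\mathcal B}|\le2\Sigma<c_1\sqrt{nr}/2$ with probability at least $3/4$, by Chebyshev's inequality. Now (11) with $G=r$ gives $P^{\rm maj}\ge cn^{3/8}$, which is more than required.

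*The example.* Take individualists and one majoritarian group, whose size $g$ is the least odd integer not below $\sqrt{n\log n}$. By (3) and the Cauchy–Schwarz and Hoeffding inequalities,
$$2P^{\rm maj}\le\kappa(g)+\mathbb E[|S|;|S|\ge g]\le\sqrt g+\sqrt{2ne^{-g^2/(2n)}}=O\bigl((n\log n)^{1/4}\bigr).$$
Accepting when $Y>g$ instead gives
$$\tfrac12\mathbb E[S+\kappa(g);S>0]+\tfrac12\mathbb E[S-\kappa(g);S>2g]\ge\tfrac12\mathbb ES_+\ge c\sqrt n.$$
This completes the proof. ∎

**Remark 3.** For gains $\pm1$ and a monotone rule, twice an agent's expected gain is that agent's Penrose–Banzhaf power. Theorem 11 thus also describes winner-take-all systems with weights equal to populations. Every partition admits a quota under which the citizens' total power is at least $cn^{1/3}$. Majority guarantees only order $(n\log n)^{1/4}$. Both orders are exact.

### 7.2 The motivating example revisited

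For a fixed number of odd majoritarian groups, the example of Section 2 is extremal.

**Proposition 12.** *Let $\mu=0$. Every society of individualists and $L$ majoritarian groups of odd sizes satisfies $P^{\rm vc}\le2^LP^{\rm thr}$. For each $L$, the factor $2^L$ is best possible.*

*Proof.* Sharpness is (4). For the inequality, write $\kappa_i=\kappa(g_i)$ and put
$$W=\mathbb E|S|+\sum_{i=1}^L\kappa_i\Pr(|S|<2g_i).$$
We show that $2P^{\rm vc}\le W\le2^{L+1}P^{\rm thr}$.

Let $S_i=S+\sum_{j\le i}\kappa_j\xi_j$. By (3), $2P^{\rm vc}\le\mathbb E|S_L|$. Moreover,
$$\mathbb E|S_i|-\mathbb E|S_{i-1}|=\mathbb E(\kappa_i-|S_{i-1}|)_+\le\kappa_i\Pr(|S_{i-1}|<\kappa_i)\le\kappa_i\Pr(|S|<2g_i).$$
For the last step, condition on the groups' votes. An open interval of length $2\kappa_i$ contains at most $g_i$ points of the lattice $m+2\mathbb Z$. The interval $(-2g_i,2g_i)$ contains at least $g_i$ such points, and they are the most probable values of $S$. Summing over $i$ gives $2P^{\rm vc}\le W$.

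Now draw independent fair signs $\xi_i'$. Compare $Y$ with the random threshold $\sum_{i\le L}g_i\xi_i'$, breaking ties by a fair coin. The set $\Delta=\{i:\xi_i\ne\xi_i'\}$ is uniformly distributed and independent of the votes. Hence
$$2P^{\rm thr}\ge2^{-L}\sum_\Delta\mathbb E\Bigl[\Bigl(S+\sum_{i\in\Delta}\kappa_i\xi_i\Bigr)\operatorname{sgn}\Bigl(S+2\sum_{i\in\Delta}g_i\xi_i\Bigr)\Bigr].$$
The sign is nondecreasing in each of the independent symmetric variables $S$ and $\xi_i$, so each of them contributes a nonnegative amount. The empty set contributes $\mathbb E|S|$ to the sum, and $\Delta=\{i\}$ contributes at least $\kappa_i\Pr(|S|<2g_i)$. The sum is therefore at least $W$. ∎

The two-plus-trio society has price $14/13$. The proposition shows that no neutral example with a single odd majoritarian group can have price above $2$.

## 8 Conclusion

**What optimization guarantees.** An optimal threshold never loses to the baseline. In the range $|\mu|\le K/\sqrt n$ with $K<t^*$, Theorem 8 determines its worst-case advantage. The advantage has order $n^{1/3}$ while $|\mu|=O(n^{-2/3})$, and it then decays exponentially in $n|\mu|^{3/2}$. Individualists keep an advantage of order $\sqrt n$ throughout this range. Blocs can thus shrink the scale of environments in which voting is useful from $n^{-1/2}$ to $n^{-2/3}$.

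**What monotonicity costs.** Nonmonotone rules do not improve this worst-case law. In particular societies, however, they recover nearly all that the groups take away. They do so by reading the vote total modulo a common divisor of the group sizes. This requires exact knowledge of those sizes and strict discipline within the groups.

**Beyond the settings studied.** The constant $\gamma$ is proved sharp for the price of monotonicity only as $|\mu|\sqrt n\to0$. When $|\mu|\sqrt n\to t\in(0,t^*)$, we obtain the order $n^{1/4}$ of the logarithm of the largest price, but not its coefficient. The constant factors in Theorem 11 are also undetermined. Gains with infinite variance, or with correlation inside groups, change the square-root relation in Lemma 1 and require a separate analysis.

## Appendix. A local limit estimate for the ladder

*Proof of Lemma 5.* The main groups contribute order $ks^2$ to $v^2$, and the rungs contribute $O(\sqrt k\,s^2)$. So $v\asymp s\sqrt k$.

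Let $\chi$ be the characteristic function of $Q'$. A Bernoulli variable $b$ with success probability $p$ satisfies
$$|\mathbb Ee^{\mathrm iub}|^2=1-2p(1-p)(1-\cos u).$$
Under our hypothesis, this is at most $e^{-cu^2}$ for $|u|\le\pi$. The main groups therefore give
$$|\chi(u)|\le e^{-cks^2u^2},\qquad |u|\le\pi/s. \tag{A1}$$

If $\pi/s_{j-1}<|u|\le\pi/s_j$, then $\pi/3<s_j|u|\le\pi$. Rung $j$ then gives $|\chi(u)|\le e^{-cj\sqrt k}$, even with one summand removed. These intervals cover $\pi/s<|u|\le\pi$. Since $s_j\ge3^{-j}s$, for large $k$ we obtain
$$\int_{\pi/s<|u|\le\pi}(1+s|u|)\,|\chi(u)|\,du\le\frac Cs\sum_{j\ge1}9^je^{-cj\sqrt k}\le\frac Cs\,e^{-c\sqrt k}. \tag{A2}$$
Fourier inversion, (A1), and (A2) give
$$|\Pr(Q'=\ell+1)-\Pr(Q'=\ell)|\le\frac1{2\pi}\int_{-\pi}^\pi|u|\,|\chi(u)|\,du\le\frac C{ks^2}.$$

Finally, let $\tilde\chi$ be the characteristic function of $(Q-\mathbb EQ)/v$. Inversion gives
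$$\sup_\ell\Bigl|v\Pr(Q=\ell)-\phi\Bigl(\frac{\ell-\mathbb EQ}v\Bigr)\Bigr|\le\frac1{2\pi}\int_{\mathbb R}\bigl|\tilde\chi(u)\mathbf 1_{\{|u|\le\pi v\}}-e^{-u^2/2}\bigr|\,du.$$
Take any sequence of admissible data with $k\to\infty$. Every summand of $Q$ is at most $s=o(v)$, so $\tilde\chi(u)\to e^{-u^2/2}$ by the Lindeberg theorem. On $|u|\le\pi v/s$, the integral tends to zero by (A1) and dominated convergence. On the complement, (A2) bounds it by $C\sqrt k\,e^{-c\sqrt k}+o(1)$. Since the sequence was arbitrary, the convergence is uniform. ∎

## References

Azrieli Y (2018) The price of "one person, one vote". Social Choice and Welfare 50(2):353–385

Barberà S, Jackson MO (2006) On the weights of nations: Assigning voting weights in a heterogeneous union. Journal of Political Economy 114(2):317–339

Beisbart C, Bovens L (2013) Minimizing the threat of a positive majority deficit in two-tier voting systems with equipopulous units. Public Choice 154:75–94

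Chebotarev P, Afonkin V (2024) Majority voting is not good for heaven or hell, with mirrored performance. arXiv:2401.00592 (revised version)

Chebotarev P, Ivanova A (2026) Cooperation, competition, and social dynamics in voting on stochastic reforms. arXiv:2612.00058

Chebotarev PY, Malyshev VA, Tsodikova YY, et al (2018) The optimal majority threshold as a function of the variation coefficient of the environment. Automation and Remote Control 79(4):725–736

Felsenthal DS, Machover M (1999) Minimizing the mean majority deficit: The second square-root rule. Mathematical Social Sciences 37(1):25–37

Gelman A (2003) Forming voting blocs and coalitions as a prisoner's dilemma: A possible theoretical explanation for political instability. Contributions to Economic Analysis & Policy 2(1). doi:10.2202/1538-0645.1185

Gelman A, Katz JN, Tuerlinckx F (2002) The mathematics and statistics of voting power. Statistical Science 17(4):420–435

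Kattwinkel D, Winter A (2024) Optimal decision mechanisms for committees: Acquitting the guilty. arXiv:2407.07293

Kikuchi K (2022) Welfare ordering of voting weight allocations. arXiv:2208.05316

Malyshev V (2021) Optimal majority threshold in a stochastic environment. Group Decision and Negotiation 30(2):427–446

Penrose LS (1946) The elementary statistics of majority voting. Journal of the Royal Statistical Society 109(1):53–57

Petrov VV (1975) Sums of Independent Random Variables. Springer, Berlin
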